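# Exact Minimax Asymptotics for Fair Consensus from Pairwise Votes with RBF Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Social Bayesian optimization (Adachi et al., 2025) maximizes a generalized Gini welfare of $n$ unknown utilities from public and private pairwise votes. We determine the best possible regret when the Gini weights $w$ are not all equal. For Bradley–Terry votes on $[0,1]^d$, linear social influence, and utilities of RBF-kernel norm at most $L$, the minimax regret is

$$(1+o(1))\;2L\,G(w)\sqrt{\Gamma(1+d/2)}\;\,T\left(\frac{2\log\log T}{\log T}\right)^{d/4}$$

as $T\to\infty$ with everything else fixed. This holds even if the influence graph is known and private votes are free. The constant $G(w)>0$ solves a finite extremal problem, and equals $1-1/\binom{n}{\lfloor n/2\rfloor}$ for the egalitarian rule. For isotropic kernels whose spectral density is nonincreasing and satisfies a mild tail bound, we characterize when sublinear regret is possible. None of these kernels admits regret $O(T^{1-c})$ with $c>0$, and Matérn kernels force linear regret.

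## 1 Introduction

Suppose two colleagues share a thermostat, and a facilitator wants the temperature that is best for whichever of them is less comfortable. The facilitator can ask each colleague, as often as needed, which of two temperatures they prefer. Adachi et al. (2025) study such problems under social influence and state sublinear regret bounds for aggregation rules ranging from utilitarian to nearly egalitarian. Finding the optimal bounds raises three challenges.

**Challenge 1: Hidden levels.** A vote depends on a difference of one agent's utilities. A rule that favours the worst-off depends on how the agents' utility *levels* compare, a distinction familiar in welfare economics (Sen, 1970). Adding a constant to one utility can move the consensus without changing the distribution of any vote.

**Challenge 2: Recovery through the kernel.** This does not settle the problem for the RBF kernel, the default in Adachi et al. Its function space contains no nonzero constant (Steinwart et al., 2006), so differences do determine levels. We need to know how stable this recovery is under noise.

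**Challenge 3: Choice under uncertain levels.** Once each level is confined to an interval, the facilitator must hedge over who is worst off. An exact bound requires the cost of the best hedge for the worst utility profile.

**Our contributions** concern every fixed Gini rule with unequal weights.

1. **Exact minimax regret.** For the RBF kernel we prove matching upper and lower bounds, including the leading constant. The rate remains a lower bound for utilities drawn from the Gaussian process prior.
2. **The price of unknown levels.** We reduce the hedging problem to a Sperner-type problem. We solve it exactly for the egalitarian rule and for $n\le4$, and within a factor $1-n^{-1/2}$ in general.
3. **Impossibility theorem.** For the isotropic kernels of Definition 2.3, sublinear regret is possible exactly when a logarithmic integral diverges. The best order over this class is $T(\log\log T/\log T)^{d/2}$.
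4. **Linear kernel.** Here the earlier bound can be improved. The minimax order is $T^{2/3}$ for $d\ge2$.

## 2 Social Bayesian Optimization

The options form $\mathcal X=[0,1]^d$ and the agents form $V=\{1,\dots,n\}$, with $n\ge2$. The kernel $k$ is continuous with $k(x,x)\le1$. Its reproducing kernel Hilbert space (RKHS) on $\mathcal X$ is $\mathcal H$, with norm $\|\cdot\|_k$.

**Assumption 2.1 (Bounded norm).** The profile $u=(u_1,\dots,u_n)$ lies in $\mathcal B=\{u\in\mathcal H^n:\max_i\|u_i\|_k\le L\}$.

**Assumption 2.2 (Dual votes).** The influenced utilities are $v=Au$ for a row-stochastic matrix $A$. The facilitator chooses $x_0$, and then $x_t$ in rounds $t=1,\dots,T$. In each round it may request private votes, public votes, or both. Agent $i$ privately votes for $x_t$ over $x_{t-1}$ with probability $\sigma(u_i(x_t)-u_i(x_{t-1}))$, where $\sigma(z)=1/(1+e^{-z})$. A public vote uses $v_i$ in place of $u_i$. Given the pair, the votes are independent of each other and of the past.

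### 2.1 Aggregation Functions

Fix weights $w_1\ge\dots\ge w_n\ge0$ with sum one. The generalized Gini welfare (Weymark, 1981) is

$$W(y)=\sum_i w_i\,y_{(i)},\qquad y_{(1)}\le\dots\le y_{(n)}.$$

We call $w$ **fair** if $w_1>w_n$. This includes the egalitarian rule $w=(1,0,\dots,0)$, and the weights $w_i\propto\rho^{i-1}$ of Adachi et al. for every $\rho<1$.

### 2.2 Regret and Kernels

Define

$$r(x;u)=\max_{x'\in\mathcal X}W(u(x'))-W(u(x)),\qquad R_T(u)=\mathbb E\sum_{t=1}^T r(x_t;u),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{u\in\mathcal B}R_T(u).$$

The policies may randomize, know $T,k,L,w$ and $A$, and request all votes. Unless stated otherwise, our results hold for every $A$. Positive constants $c,C$ and asymptotic notation may depend on $n,w,d,k,L,A$.

**Definition 2.3 (Regular kernel).** A kernel is *regular* if $k(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}s(|\xi|)\,d\xi$ and $k(x,x)=1$, where $s\ge0$ is nonincreasing and $s(t)=O(t^{-d-\beta})$ at infinity for some $\beta>0$.

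Matérn kernels and the RBF kernel $\exp(-|x-y|^2/(2\ell^2))$ are regular. So is a *band-limited kernel*, for which $s$ is constant on some $(0,\Omega]$ and zero beyond. Throughout,

$$\lambda(t)=\frac{\log t}{\log\log t}.$$

## 3 The Limits of Fair Consensus

### 3.1 Impossibility Theorem

We first ask when the average regret can tend to zero.

**Theorem 3.1 (Impossibility of polynomial convergence).** Let $w$ be fair and $k$ regular, and put $I=\int_1^\infty t^{-2}\log(1/s(t))\,dt$, with $\log(1/0)=\infty$.

- (a) If $I<\infty$, then $R_T^*=\Theta(T)$.
- (b) If $I=\infty$, then $R_T^*=o(T)$, but $R_T^*\ge c\,T\lambda(T)^{-d/2}$ for large $T$.
- (c) For a band-limited kernel, $R_T^*=\Theta(T\lambda(T)^{-d/2})$.

The proof is in Appendix D. Matérn spectral densities decay polynomially, so they fall under (a) at every smoothness. The RBF kernel falls under (b).

### 3.2 Level Uncertainty and Its Price

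Two quantities govern the regret. The first depends only on the kernel. Write $\operatorname{osc}(f)=\sup_{x\in\mathcal X}|f(x)-f(0)|$.

**Definition 3.2 (Level modulus).** $\ \omega(\epsilon)=\max\{f(0):\|f\|_k\le1,\ \operatorname{osc}(f)\le\epsilon\}$.

The maximum exists by weak compactness. It is the largest change of level that can accompany a change of size $\epsilon$ in the differences.

**Lemma 3.3 (RBF modulus).** For the RBF kernel with any fixed lengthscale,
$$\omega(\epsilon)\sim\sqrt{\Gamma(1+d/2)}\;\lambda(1/\epsilon)^{-d/4}\qquad(\epsilon\to0).$$

The second quantity depends only on the aggregation rule. For $0\le j\le n$, let
$$g(j)=\sum_{i\le j}(w_i-w_{n+1-i}).$$
This is the weight of the $j$ worst-off agents minus the weight of the $j$ best-off. We interpolate $g$ linearly between integers.

**Definition 3.4 (Level price).** $\ G=G(w)=\max_\mu\mathbb E\,g(|S\setminus S'|)$, where $S,S'$ are independent draws from a distribution $\mu$ on subsets of $V$. We write $G_0$ for the value when $\mu$ is uniform on the *middle layer*, the $M=\binom n{\lfloor n/2\rfloor}$ sets of size $\lfloor n/2\rfloor$.

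**Proposition 3.5 (Value of the level price).**

- (a) For all weights, $(1-n^{-1/2})\,g(n/4)\le G_0\le G\le g(n/4)$. In particular, $G>0$ exactly when $w$ is fair.
- (b) For the egalitarian rule, $G=G_0=1-1/M$.
- (c) For $n=2,3,4$ we have $G=G_0$, with respective values
$$\tfrac12(w_1-w_2),\qquad \tfrac23(w_1-w_3),\qquad \tfrac56(w_1-w_4)+\tfrac16(w_2-w_3).$$

Thus in a large group the price is approximately the weight of the bottom quartile minus that of the top quartile. Appendices B and C prove these results.

### 3.3 Proposed Algorithm

The algorithm estimates differences on a grid, computes the remaining range of levels, and commits to a minimax lottery.

> **Algorithm 1 (Estimate, then hedge).** Input: an exploration budget $m\le T$.
>
> 1. Set $N=\lceil2\lambda(m)\rceil$, $Z=\{0,1/N,\dots,1\}^d$, $K=\lfloor m/(2|Z|)\rfloor$ and $\epsilon_m=(\log m)/\sqrt K$.
> 2. For each $z\in Z$, alternate between $0$ and $z$ to collect $K$ private votes per agent on $(z,0)$. Clip each frequency to $[\sigma(-2L),\sigma(2L)]$ and apply $\sigma^{-1}$ to obtain $\hat\Delta_i(z)$.
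> 3. Form $\mathcal C_i=\{f:\|f\|_k\le L,\ \max_{z\in Z}|f(z)-f(0)-\hat\Delta_i(z)|\le\epsilon_m\}$. If one of these sets is empty, play $0$ in all remaining rounds.
> 4. Let $\hat u_i$ minimize $f(0)$ over $\mathcal C_i$, and let $a=\max_i\max_{f\in\mathcal C_i}(f(0)-\hat u_i(0))$.
> 5. For each $y\in\mathcal Y=\{0,a/m,\dots,a\}^n$, choose $x_y\in\arg\max_xW(\hat u(x)+y)$.
> 6. Find a distribution $p$ on $\mathcal Y$ minimizing $\max_{y\in\mathcal Y}\mathbb E_{y'\sim p}\,r(x_{y'};\hat u+y)$. Draw $y'\sim p$ and play $x_{y'}$ in all remaining rounds.

The algorithm does not use $A$. If $A$ is known and invertible, its *public variant* collects public votes in Step 2 and multiplies each estimated vector $\hat\Delta(z)$ by $A^{-1}$.

### 3.4 Theoretical Analyses

**Theorem 3.6 (Exact regret).** Let $w$ be fair and let $k$ be an RBF kernel.

(a) As $T\to\infty$,
$$R_T^*\sim 2L\,G(w)\sqrt{\Gamma(1+d/2)}\;\,T\left(\frac{2\log\log T}{\log T}\right)^{d/4}.$$
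Algorithm 1 attains this with $m=\lceil T/(\log T)^d\rceil$. So does its public variant when $A$ is invertible.

(b) Fix $0<q<1$. With $m=\lceil T^q\rceil$, Algorithm 1 has worst-case regret at most $(q^{-d/4}+o(1))R_T^*$.

(c) Let $A=\mathbf 1\mathbf 1^\top/n$. Every policy that requests private votes in at most $\lceil T^q\rceil$ rounds has worst-case regret at least $\big((G_0/G)\,q^{-d/4}-o(1)\big)R_T^*$. This matches (b) for the egalitarian rule and for $n\le4$.

The proof is in Appendix D.

**Interpretation.** Reaching worst-case average regret $\varepsilon$ takes $\exp\big(\Theta(\varepsilon^{-4/d}\log(1/\varepsilon))\big)$ rounds. The leading term in (a) depends on neither the lengthscale nor the influence graph. Unequal weights are the cause: for the utilitarian rule $G=0$, and Lemma D.2 gives regret $T^{2/3+o(1)}$ for the same algorithm with $m=\lceil T^{2/3}\rceil$.

The rate improves with the dimension. An RBF function that is almost constant on $\mathcal X$ behaves like a constant over a much larger ball, and its squared norm pays for the volume of that ball.

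**Fixed and random profiles.** The hard profiles in Theorem 3.6 change with $T$. The slow rate does not rely on this freedom.

**Theorem 3.7 (Beyond the worst case).** Let $w$ be fair, let $k$ be an RBF kernel, and put $\psi_T=T\lambda(T)^{-d/4}$. Fix any policy for each horizon $T$.

- (a) For every positive sequence $a_T\to0$ there is a single $u\in\mathcal B$ with $\limsup_T R_T(u)/(a_T\psi_T)=\infty$. The functions $u_i-u_i(0)$ can be taken linearly independent, so that $A$ is identifiable from the votes.
- (b) Replace Assumption 2.1 by independent draws $u_i\sim\mathcal{GP}(0,k)$. Then $\mathbb E\,R_T(u)\ge c\,\psi_T$ for all large $T$, with $c$ independent of the policies.

The proof is in Appendix E.

**Kernel-specific bounds.** The remaining kernel considered by Adachi et al. is the linear one, which we treat in Appendix F.

**Proposition 3.8 (Linear kernel).** For fair $w$, $d\ge2$ and $k(x,y)=x^\top y/d$, we have $R_T^*=\Theta(T^{2/3})$. The upper bound uses $O(T^{2/3})$ private rounds and no knowledge of $A$.

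| Kernel | Stated by Adachi et al. (Table 2, $0<q<1$) | Minimax regret for fair $w$ |
|---|---|---|
| Linear, $d\ge2$ | $\tilde O(T^{1-q/4})$ | $\Theta(T^{2/3})$ |
| RBF | $\tilde O(T^{1-q/4})$ | $\Theta\big(T(\log\log T/\log T)^{d/4}\big)$, with exact constant |
| Matérn | sublinear for large smoothness | $\Theta(T)$ at every smoothness |

The bounds in the middle column hold with probability $1-\delta$ and depend logarithmically on $1/\delta$, so $\delta=1/T$ makes them comparable with ours. They rest on two further assumptions, in Appendix E of that paper, about the errors of the algorithm's own estimates. Those assumptions are used to bound the regret of a round by a multiple of the error in utility differences. For fair weights, our results show that no algorithm achieves the stated RBF or Matérn bounds under the model assumptions alone.

## 4 Related Works

**Preferential and kernel bandits.** Xu et al. (2024) and Kayal et al. (2025) bound the regret of optimizing a single RKHS utility from comparisons, where the level plays no role. Standard kernel lower bounds (Scarlett et al., 2017; Ma and Scarlett, 2026) have order $\sqrt T$ up to logarithms for the RBF kernel.

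**Fair aggregation.** That maximin requires comparable levels, while utilitarianism requires only comparable units, is classical (Sen, 1970; d'Aspremont and Gevers, 1977). The Matérn case of Theorem 3.1 is a regret version of that observation. Busa-Fekete et al. (2017) optimize Gini objectives from numerical feedback. Ahmed and Ghasemi (2026) obtain regret $\tilde\Theta(T^{2/3})$ for Nash welfare in finite dueling bandits, fixing levels through each user's Condorcet winner. Proposition 3.8 uses the same costly-information mechanism, which is standard in partial monitoring (Bartók et al., 2014).

**Constants in an RKHS.** The closest analytic work is by Dette and Zhigljavsky (2021), building on Xu and Stein (2017). They link the absence of constants to the moment problem, and study estimation of a constant mean from exact derivatives. For $d=1$, their variance is the reciprocal of our $V_J$ in Appendix C. Lemma 3.3 concerns uniform perturbations in every dimension. Karvonen and Oates (2026) study extrapolation with the RBF kernel, using the grid interpolation argument that also appears in Lemma D.2.

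**Other tools.** Definition 3.2 is a modulus of continuity in the sense of Donoho (1994). The inequality behind Proposition 3.5(b) is due to Alon, Gilboa and Gueron (2020). The integral test comes from the uniqueness theorem of Levinson (1940) and the infinite convolutions of Ingham (1934).

## 5 Conclusion and Limitations

With fair weights and a regular kernel, uncertain utility levels keep the minimax regret within a logarithmic factor of linear. For the RBF kernel, the leading term splits into a kernel modulus and a combinatorial price. Faster guarantees require more information, such as known utilities at a reference option.

Our asymptotics fix all parameters other than $T$, and the error terms may decay slowly. Algorithm 1 solves a game of size exponential in $n$. For general weights and $n\ge5$, we characterize $G$ by a finite quadratic program and approximate it, but have no closed form. The lower bounds also use the linearity of social influence, since nonlinear influence could reveal levels.

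## References

- Adachi, Chau, Xu, Singh, Osborne, Muandet (2025). Bayesian optimization for building social-influence-free consensus. arXiv:2502.07166.
- Ahmed, Ghasemi (2026). Multi-user dueling bandits: a fair approach using Nash social welfare. arXiv:2605.01961.
- Alon, Gilboa, Gueron (2020). A probabilistic variant of Sperner's theorem and of maximal $r$-cover free families. *Discrete Math.*
- Bartók, Foster, Pál, Rakhlin, Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*
- Bogachev (1998). *Gaussian Measures.*
- Busa-Fekete, Szörényi, Weng, Mannor (2017). Multi-objective bandits: optimizing the generalized Gini index. *ICML.*
- d'Aspremont, Gevers (1977). Equity and the informational basis of collective choice. *Rev. Econ. Stud.*
- Dette, Zhigljavsky (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.
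- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Ingham (1934). A note on Fourier transforms. *J. London Math. Soc.*
- Karvonen, Oates (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.
- Kayal, Vakili, Toni, Shiu, Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. *ICML.*
- Koosis (1988). *The Logarithmic Integral I.*
- Levinson (1940). *Gap and Density Theorems.*
- Ma, Scarlett (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT.*
- Sen (1970). *Collective Choice and Social Welfare.*
- Steinwart, Christmann (2008). *Support Vector Machines.*
- Steinwart, Hush, Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory.*
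- Weymark (1981). Generalized Gini inequality indices. *Math. Soc. Sci.*
- Xu, Stein (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.*
- Xu, Wang, Jiang, Svetozarevic, Jones (2024). Principled preferential Bayesian optimization. *ICML.*

---

# Appendix

## A Preliminaries

### A.1 Known results

**(K1) Spectral representation** (the feature-map description in Steinwart and Christmann, 2008, Ch. 4). For a regular kernel, $\mathcal H$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\phi(\xi)\,d\xi$ on $\mathcal X$ with $\int|\phi|^2/s<\infty$. The minimum of this integral over representations is $\|f\|_k^2$. We use the minimizer to extend $f$ to $\mathbb R^d$.

It follows that $\mathcal H$ is dense in $C(\mathcal X)$. Indeed, a measure annihilating $\mathcal H$ has an entire Fourier transform that vanishes near zero. By Cauchy–Schwarz, every unit direction $\theta$ satisfies
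$$|\partial_\theta^jf|\le\|f\|_k\Big(\int|\xi\cdot\theta|^{2j}s(|\xi|)\,d\xi\Big)^{1/2}.\tag{1}$$
The last factor is at most $\Omega^j$ for a band-limited kernel, and at most $C^j\sqrt{j!}$ for an RBF kernel.

**(K2) RBF space** (Steinwart et al., 2006). On a cube, the RKHS of $e^{-|x-y|^2/2}$ consists of the functions $e^{-|x|^2/2}\sum_\alpha a_\alpha x^\alpha$ with finite squared norm $\sum_\alpha\alpha!\,a_\alpha^2$.

**(K3) Levinson's theorem** (Koosis, 1988, §VII.A). Let $\nu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty t^{-2}\log\big(1/|\nu|([t,\infty))\big)\,dt=\infty$. If its Fourier transform vanishes on an interval of positive length, then $\nu=0$.

**(K4) Gaussian measures** (Bogachev, 1998). Let $u$ be a centred Gaussian element of a separable Banach space. Its support is the closure of its RKHS. For $h$ in that RKHS there is a variable $\Xi=\Xi(u)\sim\mathcal N(0,\|h\|^2)$ such that $\mathbb EF(u)=\mathbb E[F(u+h)e^{-\Xi-\|h\|^2/2}]$ for all measurable $F\ge0$.

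### A.2 Supporting results

By rearrangement, $W(y)=\min_\pi\sum_iw_{\pi(i)}y_i$, with the minimum over permutations. So $W$ is concave, positively homogeneous, superadditive and 1-Lipschitz in the sup norm. Also $W(y+t\mathbf 1)=W(y)+t$. In particular,
$$|r(x;u)-r(x;u')|\le2\|u-u'\|_\infty,\tag{2}$$
and $r\le2L$ on $\mathcal B$. Let $P_u$ denote the law of the history under a given policy.

**Lemma A.1 (Information in votes).** Let $u,u'$ be continuous profiles.

- (a) If $\operatorname{osc}(u_i-u_i')\le\epsilon$ for all $i$, then $\mathrm{TV}(P_u,P_{u'})\le\epsilon\sqrt{nT}$.
- (b) If $r(x;u)+r(x;u')\ge\Delta$ for all $x$, then $R_T(u)+R_T(u')\ge T\Delta\,(1-\mathrm{TV}(P_u,P_{u'}))$.

*Proof.* Since $\sigma'\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le(a-b)^2/8.\tag{3}$$
In (a), private logits differ by at most $2\epsilon$. So do public logits, because $A$ is row-stochastic. There are at most $2nT$ votes, so the chain rule gives $\mathrm{KL}\le nT\epsilon^2$, and Pinsker's inequality applies. For (b), integrate the sum of the two regrets against $\min(dP_u,dP_{u'})$. ∎

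**Lemma A.2 (Interpolation).** For the nodes $j/(\ell N)$, $0\le j\le N$, the absolute values of the coefficients of all Lagrange basis polynomials $\Lambda_j$ sum to at most $(2e(1+\ell))^N$. In particular, for $\ell=1$ we have $\sum_j|\Lambda_j(t)|\le(4e\max(1,|t|))^N$.

*Proof.* The numerator of $\Lambda_j$ has absolute coefficient sum at most $(1+1/\ell)^N$. Its denominator has modulus $j!(N-j)!/(\ell N)^N$. Summing over $j$ gives $(1+\ell)^N2^NN^N/N!$, and $N^N/N!\le e^N$. ∎

We also use a consequence of Stirling's formula. For fixed $b,C>0$,
$$N\sim b\,\lambda(t)\quad\Longrightarrow\quad N!=t^{b+o(1)},\quad N^N=t^{b+o(1)},\quad C^N=t^{o(1)}.\tag{4}$$

## B Aggregation Function

### B.1 The hedging game

Let $\mathbf 1_S$ be the indicator vector of $S$. The vector $\mathbf 1_{S'}-\mathbf 1_S$ has $|S\setminus S'|$ entries equal to $-1$ and $|S'\setminus S|$ entries equal to $1$. For i.i.d. $S,S'$ these two counts have the same law, so
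$$-\mathbb E\,W(\mathbf 1_{S'}-\mathbf 1_S)=\mathbb E\,g(|S\setminus S'|).\tag{5}$$

**Lemma B.1 (Exact cost of hedging).**

- (a) The minimum in Step 6 of Algorithm 1 is at most $aG$.
- (b) For any distribution $\mu$ on subsets of $V$, there is a continuous $z:\mathcal X\to\mathbb R^n$ such that $r_S(x):=r(x;z+\mathbf 1_S)$ lies in $[0,2]$ and $\mathbb E_{S\sim\mu}\,r_S(x)\ge\mathbb E\,g(|S\setminus S'|)$ for every $x$.

*Proof.* (a) The case $a=0$ is immediate. Otherwise, by the minimax theorem, it suffices to respond to an arbitrary distribution of $y\in\mathcal Y$. Respond with $x_{y'}$, where $y'$ is an independent copy of $y$. Exchangeability and then superadditivity give
$$\mathbb E\,r(x_{y'};\hat u+y)=\mathbb E\big[W(\hat u(x_y)+y)-W(\hat u(x_y)+y')\big]\le-\mathbb E\,W(y'-y).$$
Form $S$ by including each $i$ with probability $y_i/a$, and independently form $S'$ from $y'$. Then $S,S'$ are i.i.d. Since $-W$ is convex, Jensen's inequality bounds the right side by $-a\,\mathbb EW(\mathbf 1_{S'}-\mathbf 1_S)$. By (5), this is at most $aG$.

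(b) Choose a continuous $\zeta:\mathcal X\to\mathbb R^n$ that takes each value $-\mathbf 1_S$ at some point $x_S$. Put
$$z(x)=\zeta(x)-\big(\mathbb E_{S'}W(\zeta(x)+\mathbf 1_{S'})\big)\mathbf 1.$$
Then $|W(z(x)+\mathbf 1_S)|\le1$ by the Lipschitz property, so $r_S\le2$. For every $x$ we have $\mathbb E_SW(z(x)+\mathbf 1_S)=0$. On the other hand,
$$W(z(x_S)+\mathbf 1_S)=-\mathbb E_{S'}W(\mathbf 1_{S'}-\mathbf 1_S).$$
Average over $S$ and use (5). ∎

### B.2 Proof of Proposition 3.5

The function $g$ is concave, symmetric about $n/2$, and zero at $0$. Hence it is nondecreasing on $[0,n/2]$. Put $Q=|S\setminus S'|$ and $p_i=\mathbb P(i\in S)$. Then $\mathbb EQ=\sum_ip_i(1-p_i)\le n/4$.

**(a)** Jensen's inequality gives $G\le g(n/4)$. On the middle layer $Q\le n/2$, so
$$g(Q)\ge g(n/4)\Big(1-\tfrac4n\,(n/4-Q)_+\Big).$$
With $j=\lfloor n/2\rfloor$, the variable $Q$ is hypergeometric, with mean $j(n-j)/n$ and variance $j^2(n-j)^2/(n^2(n-1))\le n/8$. Therefore
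$$\tfrac4n\,\mathbb E(n/4-Q)_+\le\tfrac4n\Big(\tfrac n4-\mathbb EQ+\tfrac12\sqrt{n/8}\Big)=\frac{\mathbb 1\{n\text{ odd}\}}{n^2}+\frac1{\sqrt{2n}}\le\frac1{\sqrt n}.$$
Finally, $g(n/4)>0$ exactly when $g(1)=w_1-w_n>0$.

**(b)** Alon, Gilboa and Gueron (2020) proved that $\mathbb P(S\subseteq S')\ge1/M$ for $n\ge2$. We include a proof for completeness. For a uniformly random maximal chain of subsets, let $Y$ be the sum of $\binom n{|S|}\mu(S)$ over the chain. Then $\mathbb EY=1$, so
$$1\le\mathbb EY^2=\sum_S\binom n{|S|}\mu(S)^2+2\sum_{S\subsetneq S'}\frac{\binom n{|S|}}{\binom{|S'|}{|S|}}\,\mu(S)\mu(S')\le M\,\mathbb P(S\subseteq S').$$
The last step uses $\binom{|S'|}{|S|}\ge2$ when $S\ne\emptyset$, and $M\ge2$ when $S=\emptyset$.

Thus $\mathbb P(Q\ge1)\le1-1/M$, with equality on the middle layer. For the egalitarian rule $g(Q)=\mathbb 1\{1\le Q\le n-1\}$, which proves (b).

**(c)** For $n\le3$ we have $g(Q)=g(1)\mathbb 1\{1\le Q\le n-1\}$, and the same argument applies. For $n=4$, put $b=w_2-w_3\in[0,g(1)]$. Then
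$$g(Q)\le(g(1)-b)\,\mathbb 1\{Q\ge1\}+bQ,$$
with equality when $Q\le2$. The expectation is at most $\frac56(g(1)-b)+b$, and the middle layer attains this. ∎

## C The Level Modulus

In this appendix $\lambda=\lambda(1/\epsilon)$ and $\epsilon\to0$.

### C.1 Proof of Lemma 3.3

Rescale so that the lengthscale is one and the domain is $[0,1/\ell]^d$. Write $e^{|x|^2/2}=\sum_\alpha b_\alpha x^\alpha$. Only even multi-indices occur, and
$$\sum_\alpha\alpha!\,b_\alpha^2\,t^{|\alpha|/2}=\Big(\sum_j\binom{2j}j(t/4)^j\Big)^d=(1-t)^{-d/2}.$$
Hence
$$V_J:=\sum_{|\alpha|\le2J}\alpha!\,b_\alpha^2=\binom{J+d/2}J\sim\frac{J^{d/2}}{\Gamma(1+d/2)}.\tag{6}$$
Fix $\delta\in(0,1)$.

**Lower bound.** Take $J=\lceil(1+\delta)\lambda\rceil$ and
$$f(x)=e^{-|x|^2/2}\sum_{j\le J}\frac{(|x|^2/2)^j}{j!}.$$
Then $f(0)=1$, and $\|f\|_k^2=V_J\ge1$ by (K2). By Taylor's theorem and (4),
$$0\le1-f(x)\le\frac{(|x|^2/2)^{J+1}}{(J+1)!}\le\epsilon$$
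on the domain for small $\epsilon$. Normalizing $f$ gives $\omega(\epsilon)\ge V_J^{-1/2}$.

**Upper bound.** Let $f=e^{-|x|^2/2}\sum_\alpha a_\alpha x^\alpha$ attain $\omega=\omega(\epsilon)\le1$. Then $|\sum_\alpha(a_\alpha-\omega b_\alpha)x^\alpha|\le C\epsilon$ on the domain.

Truncate this series at total degree $N=2\lceil2\lambda\rceil$. By Cauchy–Schwarz, the tail of the $a$-series is at most $(\sum_{j>N}|x|^{2j}/j!)^{1/2}$. The tail of the $b$-series is $\sum_{j>N/2}(|x|^2/2)^j/j!$. By (4), both are at most $\epsilon^{2+o(1)}$.

The truncated polynomial is therefore $O(\epsilon)$ on the domain. It equals its tensor-product interpolant of degree $N$, so Lemma A.2 and (4) give
$$\sum_{|\alpha|\le N}|a_\alpha-\omega b_\alpha|\le C\epsilon\,(2e(1+\ell))^{dN}=\epsilon^{1+o(1)}.$$
Now take $J=\lfloor(1-\delta)\lambda\rfloor$. For $|\alpha|\le2J$ we have $\sqrt{\alpha!}\le\sqrt{(2J)!}=\epsilon^{-(1-\delta)+o(1)}$. The triangle inequality gives
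$$\omega\sqrt{V_J}\le\Big(\sum_{|\alpha|\le2J}\alpha!\,a_\alpha^2\Big)^{1/2}+\sum_{|\alpha|\le2J}\sqrt{\alpha!}\,|a_\alpha-\omega b_\alpha|\le1+\epsilon^{\delta+o(1)}.$$
Combine the two bounds with (6) and let $\delta\to0$. ∎

### C.2 Regular kernels

**Lemma C.1.** Let $k$ be regular and let $I$ be as in Theorem 3.1.

- (a) If $I<\infty$, then $1\in\mathcal H$.
- (b) If $I=\infty$, then $\omega(\epsilon)\to0$.
- (c) In both cases $\omega(\epsilon)\ge c\lambda^{-d/2}$ for small $\epsilon$.
- (d) For a band-limited kernel, $\omega(\epsilon)\le C\lambda^{-d/2}$ for small $\epsilon$.

*Proof of (a).* Here $s>0$ everywhere. The function $\Psi(t)=\log^+(1/s(\sqrt d\,t))$ is nondecreasing and unbounded. For $j\ge1$ put $t_j=\inf\{t\ge1:\Psi(t)\ge j\}$. Then
$$\sum_j\frac1{t_j}=\sum_j\int_{t_j}^\infty\frac{dt}{t^2}\le\int_1^\infty\frac{\Psi(t)}{t^2}\,dt<\infty.$$
Let $U_j$ be independent and uniform on $[-1,1]$. The variable $Y=\sum_jeU_j/t_j$ is bounded. For $|t|\ge1$, each $j\le\Psi(|t|)$ contributes a factor of modulus at most $1/e$ to $\mathbb Ee^{itY}$. Hence $|\mathbb Ee^{itY}|\le e\,s(\sqrt d\,|t|)$.

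Let $\mathbf Y$ consist of $d$ independent copies of $Y$. For a large enough cube $E$, the continuous function $f(x)=\mathbb P(x+\mathbf Y\in E)$ equals one on $\mathcal X$. Its Fourier transform is bounded. When $\|\xi\|_\infty\ge1$, it has modulus at most $Cs(\sqrt d\,\|\xi\|_\infty)\le Cs(|\xi|)$. So $f\in\mathcal H$ by (K1).

*Proof of (b).* Otherwise a weak limit of maximizers in Definition 3.2 is a nonzero constant. So some $f$, represented as in (K1), equals one on $\mathcal X$. Choose $\tau>0$ with $(d+\beta)(1-\tau)>d$. For $t\ge1$, monotonicity of $s$ gives
$$\int_{|\xi|\ge t}|\phi|\le\|f\|_k\Big(s(t)^\tau\int_{|\xi|\ge1}s^{1-\tau}\Big)^{1/2}\le Cs(t)^{\tau/2}.$$
Let $\bar x$ be the centre of $\mathcal X$ and $\theta$ a unit vector. The function $t\mapsto f(\bar x+t\theta)-1$ vanishes near zero. It is the Fourier transform of a finite measure whose tails obey the displayed bound. By (K3), it vanishes identically. Thus $f=1$ on $\mathbb R^d$, contradicting the Riemann–Lebesgue lemma.

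*Proof of (c).* Choose $b>0$ so that $s(|\xi|)$ is bounded away from zero on $[-2b,2b]^d$. The odd function
$$B(t)=\frac{\sin^2(bt)}t=\frac12\int_0^{2b}\sin(\xi t)\,d\xi$$
has spectrum in $[-2b,2b]$, and $0\le B(t)\le\min(b^2t,1/t)$ for $t>0$.

For odd $N\ge3$, let $Y$ have density proportional to $B^N$ on $(0,\infty)$. By Jensen's inequality the normalizing constant is at least $c_0^N$, where $c_0=\int_0^1B$. Therefore
$$\mathbb EY\le\frac1{c_0}+c_0^{-N}\int_{1/c_0}^\infty t^{1-N}dt\le\frac1{c_0}+\frac1{c_0^2},\qquad\mathbb P(Y\le1/N)\le\Big(\frac{b^2}{c_0N}\Big)^N.$$

Put $\varphi(t)=\mathbb P(NY>|t|)$. Then $\int\varphi^2\le\int\varphi=2N\,\mathbb EY\le CN$. Since $N$ is odd, $\varphi'$ is a constant multiple of $B(t/N)^N$ on all of $\mathbb R$. So $\varphi$ has spectrum in $[-2b,2b]$.

The product $f(x)=\prod_j\varphi(x^{(j)})$ over the coordinates of $x$ has $f(0)=1$ and $\operatorname{osc}(f)\le d(C/N)^N$. By (K1) and Plancherel's theorem, $\|f\|_k\le CN^{d/2}$. Take $N\sim2\lambda$, use (4), and normalize.

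*Proof of (d).* Let $f$ attain $\omega(\epsilon)$. Its extension has $\|f\|_{L^2(\mathbb R^d)}\le C$. Put $N=\lfloor\lambda/2\rfloor$ and $R=N/(2e\Omega)$, which exceeds one for small $\epsilon$.

For a unit vector $\theta$ with nonnegative entries, interpolate $t\mapsto f(t\theta)-f(0)$ at the nodes $j/N$. For $0\le t\le R$, Lemma A.2, (1) and (4) give
$$|f(t\theta)-f(0)|\le\epsilon(4eR)^N+\frac{(\Omega R)^{N+1}}{(N+1)!}\le\epsilon^{1/2+o(1)}+2^{-N}=o(\lambda^{-d/2}).$$
These points $t\theta$ fill a set of volume $cR^d$. The $L^2$ bound then forces $f(0)\le CR^{-d/2}+o(\lambda^{-d/2})$. ∎

## D Proofs of Theorems 3.1 and 3.6

### D.1 Supporting results

**Lemma D.1 (Lower bound).** Let $k$ be regular and $\delta\in(0,1)$. There is a constant $C_\delta$ with the following property. If $h\in\mathcal H$ satisfies $b:=h(0)>0$, $\operatorname{osc}(h)\le\epsilon$ and $\|h\|_k+C_\delta b\le L$, then
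$$R_T^*/T\ge2b\big(G-2\delta-2\epsilon\sqrt{nT}\big)-2\epsilon.$$
For $A=\mathbf 1\mathbf 1^\top/n$ and policies with at most $m$ private rounds, the worst-case average regret obeys the same bound with $G_0$ and $\sqrt{nm}$ in place of $G$ and $\sqrt{nT}$.

*Proof.* Let $\mu$ attain $G$, and take $z$ from Lemma B.1(b). By density, choose $\tilde z\in\mathcal H^n$ with $\|\tilde z-z\|_\infty\le\delta$. Set $C_\delta=2\max_i\|\tilde z_i\|_k$ and
$$u^\circ=2b\tilde z,\qquad u^S=u^\circ+(2\,\mathbf 1_S-\mathbf 1)\,h.$$
Each $u^S$ lies in $\mathcal B$ and is within $2b\delta+\epsilon$ of $2b(z+\mathbf 1_S)-b\mathbf 1$. By (2),
$$r(x;u^S)\ge2b\,r_S(x)-4b\delta-2\epsilon.$$
Since $0\le r_S\le2$, Lemma A.1(a) gives
$$\mathbb E_{u^S}\,r_S(x_t)\ge\mathbb E_{u^\circ}\,r_S(x_t)-2\epsilon\sqrt{nT}.$$
The reference law $P_{u^\circ}$ does not depend on $S$. Average over $S\sim\mu$, apply Lemma B.1(b), and sum over $t$.

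For the second claim, take $\mu$ uniform on the middle layer. Then $Au^S$ is the same for every $S$ in its support. As the reference law, draw public votes from this common profile and private votes from $u^\circ$. Only private votes contribute to the divergence, and there are at most $nm$ of them. ∎

**Lemma D.2 (Upper bound).** For any weights and all large $m$, Algorithm 1 satisfies
$$\sup_{u\in\mathcal B}R_T(u)\le2Lm+T\Big(2LG\,\omega\big(\tfrac{\eta_m}{2L}\big)+2\eta_m+\tfrac{6L}m\Big),$$
where $\eta_m\to0$. For RBF and band-limited kernels, $\eta_m\le m^{-1/2+o(1)}$. The same holds for the public variant.

*Proof.* We have $K=m^{1-o(1)}$, so $\epsilon_m=m^{-1/2+o(1)}$. The map $\sigma^{-1}$ is Lipschitz on the clipping interval. By Hoeffding's inequality, $u_i\in\mathcal C_i$ for all $i$ except with probability $2n|Z|e^{-c(\log m)^2}\le1/m$. Multiplication by $A^{-1}$ in the public variant changes only $c$.

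Define
$$\eta_m=\sup\Big\{\operatorname{osc}(f):\|f\|_k\le2L,\ \max_{z\in Z}|f(z)-f(0)|\le2\epsilon_m\Big\}.$$
The difference of two members of $\mathcal C_i$ is admissible here. Hence $a\le2L\,\omega(\eta_m/(2L))\le2L$.

On the good event, some $y\in\mathcal Y$ satisfies $\|u-\hat u-y\|_\infty\le\eta_m+2L/m$. By Lemma B.1(a) and (2), each round after exploration has expected regret at most $aG+2\eta_m+4L/m$. The bad event adds at most $2L/m$ per round, and exploration costs at most $2Lm$. This proves the displayed bound.

The RKHS ball is uniformly equicontinuous and the mesh of $Z$ tends to zero, so $\eta_m\to0$.

For the sharper estimate, take an admissible $f$ and put $F=f-f(0)$. Let $\Pi_j$ be interpolation at $0,1/N,\dots,1$ in coordinate $j$. By Lemma A.2, its operator norm for the sup norm is at most $(4e)^N$. By (1) and (4),
$$\|F-\Pi_jF\|_\infty\le\frac{2L\,C^{N+1}}{\sqrt{(N+1)!}}=m^{-1+o(1)}.$$
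Now use the identity
$$F=\Pi_1\cdots\Pi_dF+\sum_{j=1}^d\Pi_1\cdots\Pi_{j-1}(F-\Pi_jF).$$
It gives $\eta_m\le(4e)^{dN}\big(2\epsilon_m+d\,m^{-1+o(1)}\big)=m^{-1/2+o(1)}$. ∎

### D.2 Main proofs

*Proof of Theorem 3.6.* Put $\omega_m=\sqrt{\Gamma(1+d/2)}\,(2/\lambda(m))^{d/4}$. By Lemma 3.3, $\omega(m^{-1/2+o(1)})\sim\omega_m$. Lemma D.2 therefore bounds the regret of Algorithm 1 by
$$2Lm+(1+o(1))\,2LG\,T\omega_m.$$
For $m=\lceil T/(\log T)^d\rceil$ we have $\omega_m\sim\omega_T$. For $m=\lceil T^q\rceil$ we have $\omega_m\sim q^{-d/4}\omega_T$. In both cases $m=o(T\omega_T)$, which gives the upper bounds.

For the lower bounds, take $m=T$ in (a) and $m=\lceil T^q\rceil$ in (c). Put $\epsilon=m^{-1/2}/\log m$. Let $f$ attain $\omega(\epsilon/L)$, and set $h=(1-\delta)Lf$. Then $b\sim(1-\delta)L\omega_m\to0$, so the norm condition of Lemma D.1 holds for large $T$. Also $\epsilon\sqrt{nm}\to0$ and $\epsilon=o(b)$. Apply that lemma, let $T\to\infty$, and then let $\delta\to0$. ∎

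*Proof of Theorem 3.1.* Use $\delta=G/4$ in Lemma D.1.

For (a), Lemma C.1(a) lets us take $h$ to be a small positive constant and $\epsilon=0$. This gives $R_T^*\ge bGT$, while trivially $R_T^*\le2LT$.

For the lower bound in (b), take $h=Lf/2$, where $f$ attains $\omega(1/T)$, and $\epsilon=L/T$. Lemma C.1(b) ensures the norm condition for large $T$. Lemma C.1(c) gives $b\ge c\lambda(T)^{-d/2}$. Band-limited kernels have $I=\infty$, so this is also the lower bound in (c).

The upper bounds in (b) and (c) follow from Lemma D.2 with $m=\lceil T/(\log T)^d\rceil$, using Lemma C.1(b) and (d) respectively. ∎

## E Proof of Theorem 3.7

**An open set of conflicts.** Choose $j$ with $w_j>w_{j+1}$, and put
$$\gamma=\frac{w_j-w_{j+1}}2\le\frac12,\qquad\chi=\mathbf 1_{\{1\}}-\frac{w_j+w_{j+1}}2\,\mathbf 1.$$
Let $D(y)$ be $y_1$ minus the $j$-th smallest of $y_2,\dots,y_n$. As a function of $y_1$, the welfare has slope at least $w_j$ where $D<0$, and at most $w_{j+1}$ where $D>0$. Hence
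$$W(y-D(y)\chi)\ge W(y)+\gamma|D(y)|.\tag{7}$$

For $\kappa>0$, let $\mathcal O_\kappa$ be the open ball of radius $\kappa\gamma/2$ about the profile $\kappa(x^{(1)}-\frac12)\chi$ in $C^1(\mathcal X)^n$. The norm is the largest sup norm of a component or of one of its first derivatives.

Take $u\in\mathcal O_\kappa$ and $x\in\mathcal X$, and write $D=D(u(x))$. The map $D(\cdot)$ is 2-Lipschitz and $D(t\chi)=t$, so $|D/\kappa-(x^{(1)}-\frac12)|\le\frac12$. Subtracting $D/\kappa$ from the first coordinate of $x$ therefore gives a point $x'\in\mathcal X$. By the derivative bound, $u(x')$ is within $\gamma|D|/2$ of $u(x)-D\chi$. So (7) yields
$$r(x;u)\ge\tfrac\gamma2\,|D(u(x))|.\tag{8}$$

**A hidden shift.** Let $h_T$ attain $\omega(1/T)$. By Lemma 3.3, $\min_{\mathcal X}h_T\ge c\psi_T/T$ for large $T$, and $\|h_T\|_\infty\to0$. Its second derivatives are uniformly bounded by (1), so $h_T\to0$ in $C^1$ as well.

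Suppose that $u$ and $u'=u+\tau h_T\mathbf 1_{\{1\}}$ both lie in $\mathcal O_\kappa$, with $0<\tau\le1$. Then $D(u'(x))-D(u(x))=\tau h_T(x)$. By (8) and Lemma A.1,
$$R_T(u)+R_T(u')\ge c\,\tau\psi_T\tag{9}$$
for all large $T$, uniformly in $u$, $\tau$ and the policy.

**Proof of (a).** By (K2), $\mathcal H$ contains all polynomials times a fixed Gaussian, so it is dense in $C^1(\mathcal X)$. By (1), it embeds continuously there. Scaling down an element of $\mathcal H^n\cap\mathcal O_1$ shows that, for small $\kappa$, the set $\mathcal B\cap\mathcal O_\kappa$ contains a nonempty open subset $U$ of $\mathcal H^n$. Linear independence of the functions $u_i-u_i(0)$ is an open dense condition, so we may impose it on $U$.

Each $R_T$ is continuous on $U$, by (2) and Lemma A.1(a). If (a) failed for every $u\in U$, the relatively closed sets
$$\{u\in U:R_T(u)\le N a_T\psi_T\text{ for all }T\ge16\},\qquad N\in\mathbb N,$$
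would cover $U$. By Baire's theorem, one of them would contain a closed ball of some radius $\tau\le1$. Applying (9) at its centre gives $2Na_T\ge c\tau$ for all large $T$. This contradicts $a_T\to0$.

**Proof of (b).** The RBF process has smooth paths, so the prior is a Gaussian measure on $C^1(\mathcal X)^n$. Let $\mathcal O'$ be the ball concentric with $\mathcal O_1$ with half its radius. By (K4) and density, it has prior probability $p_0>0$.

Apply the shift formula in (K4) to $h=h_T\mathbf 1_{\{1\}}$, whose norm is at most one. Choose $C_0>0$, independent of $T$, with $\mathbb P(\Xi>C_0)\le p_0/2$. For large $T$ we have $\mathcal O'+h\subset\mathcal O_1$. Then (9) gives
$$2\,\mathbb ER_T(u)\ge e^{-C_0-1/2}\,\mathbb E\Big[\big(R_T(u)+R_T(u+h)\big)\mathbb 1\{u\in\mathcal O',\ \Xi\le C_0\}\Big]\ge e^{-C_0-1/2}\,\frac{p_0}2\,c\,\psi_T.\qquad∎$$

## F Proof of Proposition 3.8

**Upper bound.** Every utility vanishes at $0$ and is determined by its values at the $d$ unit coordinate vectors. Compare each of these with $0$ in $\lceil T^{2/3}\rceil$ private rounds, as in Step 2 of Algorithm 1. The resulting linear estimate satisfies $\mathbb E\|\hat u-u\|_\infty=O(T^{-1/3})$. Commit to a maximizer of $W(\hat u(x))$. By (2), the total regret is $O(T^{2/3})$.

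**Lower bound.** Now put $\gamma=(w_1-w_n)/2$ and $\chi=\mathbf 1_{\{1\}}-\frac{w_1+w_n}2\mathbf 1$. Then $W(t\chi)=-\gamma|t|$. Let $\Delta=T^{-1/3}/2$. For $\theta\in\{\frac12,\frac12+\Delta\}$, define
$$u^\theta(x)=\kappa\big[x^{(2)}\mathbf 1+(x^{(1)}-\theta x^{(2)})\chi\big],$$
where the constant $\kappa\le1$ is small enough that $u^\theta\in\mathcal B$. Then
$$r(x;u^\theta)=\kappa\big[1-x^{(2)}+\gamma\,|x^{(1)}-\theta x^{(2)}|\big].$$
The two regrets sum to at least $\kappa\gamma\Delta$ at every $x$.

In round $t$, the logits under the two profiles differ by at most $\Delta|x_t^{(2)}-x_{t-1}^{(2)}|$. The square of this is at most $\Delta^2[(1-x_t^{(2)})+(1-x_{t-1}^{(2)})]$. By (3) and the chain rule,
$$\mathrm{KL}\big(P_{u^{1/2}}\,\|\,P_{u^{1/2+\Delta}}\big)\le\frac{n\Delta^2}4\Big(1+\frac{2R_T(u^{1/2})}\kappa\Big).$$
If this divergence exceeds $1/2$, then $R_T(u^{1/2})\ge cT^{2/3}$ for large $T$. Otherwise, Pinsker's inequality and Lemma A.1(b) show that the two cumulative regrets sum to at least $\kappa\gamma\Delta T/2=\kappa\gamma T^{2/3}/4$. ∎
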